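\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\eins}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dw}{d_{\rm w}}
\newcommand{\ds}{d_\Sigma}
\newcommand{\hm}{\widehat m}
\newcommand{\fin}{\hfill$\Diamond$}

\begin{document}

\title{Domains of robustness of consistent estimators\\ and a converse of Hampel's theorem}
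\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Hampel's theorem, a consistent estimator can be qualitatively robust only on sets of distributions on which the estimated functional is weakly continuous. We determine when a single estimator is robust on all of these sets. This is the case if and only if no jump of the functional can be undone by a second jump. In every other case each consistent estimator is strictly less robust than another one. We also describe the sets on which any given consistent estimator is robust: they are exactly the w-sets of Kr\"atschmer, Schied and Z\"ahle for one gauge function on the space of finite samples. The model and the functional are arbitrary, and estimators are only required to be robust for each fixed sample size. We decide the alternative explicitly for maximum likelihood in one-parameter models with decreasing score and in exponential families, and for all law-invariant convex risk measures on Orlicz hearts. Average Value at Risk has a most robust estimator, whereas the mean and the expectiles have none.
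\end{abstract}

\section{Introduction and problem statement}\label{sec:intro}

Many standard estimators are not qualitatively robust in the sense of Hampel \cite{Hampel}, but become so when the distribution of the data is confined to a suitable set. This local point of view was developed in \cite{Cont,KSZ12,KSZ14,Zaehle}. In \cite{KSZ17}, Kr\"atschmer, Schied and Z\"ahle set out to identify such sets, and they found a large class of them for plug-in estimators. Their results give sufficient conditions for one particular estimator. They leave open on which sets an estimator is actually robust, and whether another estimator would do better. The aim of this paper is to answer both questions.

To be precise, let $E$ be a Polish space and $\cM_1$ the set of its Borel probability measures. Let $\cM\subseteq\cM_1$ be any nonempty set, $(\Sigma,\ds)$ a separable metric space, and $T:\cM\to\Sigma$ any map. Unless stated otherwise, topological notions in $\cM$ refer to the relative weak topology. Under $\pr^\mu$ the observations $X_1,X_2,\dots$ are i.i.d.\ with law $\mu$, and $\hm_n$ is the empirical measure of the first $n$ of them.

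An \emph{estimator} is a sequence $S=(S_n)$ of $\Sigma$-valued statistics, where $S_n$ is a measurable function of $X_1,\dots,X_n$ and possibly of an independent randomization (which can be avoided for $\Sigma=\R^d$; see Remark \ref{rem:derandom}). It is \emph{consistent} if $S_n\to T(\mu)$ in $\pr^\mu$-probability for every $\mu\in\cM$. With $\pi$ denoting the Prohorov metric, we put
$$
 D_S(\mu,\nu):=\sup_{n\in\N}\,\pi\big(\pr^\mu\circ S_n^{-1},\pr^\nu\circ S_n^{-1}\big).
$$

\begin{definition}
An estimator $S$ is \emph{robust on $M\subseteq\cM$} if $D_S(\mu_k,\mu)\to0$ whenever $\mu_k,\mu\in M$ and $\mu_k\to\mu$. We then call $M$ a \emph{domain of robustness} of $S$, and $\fR(S)$ is the collection of these domains. The estimator is \emph{finite-sample robust} if $\mu\mapsto\pr^\mu\circ S_n^{-1}$ is continuous on $\cM$ for each fixed $n$. The class of all consistent and finite-sample robust estimators is denoted by $\cS(T)$.
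\end{definition}

The first part is Definition 1.1 of \cite{KSZ17}. Finite-sample robustness holds whenever $S_n$ is a continuous function of the data, which is the usual assumption in Hampel's theorem. We call $M\subseteq\cM$ a \emph{domain of weak continuity} of $T$ if $T|_M$ is continuous, and write $\fC(T)$ for the collection of these domains. Two inclusions are known.
\begin{itemize}
\item[(I)] Every consistent estimator satisfies $\fR(S)\subseteq\fC(T)$; see \cite{Hampel,Cuevas,Mizera}. Indeed, letting $n\to\infty$ gives
\begin{equation}\label{eq:hampel}
 \ds(T(\mu),T(\nu))\wedge1\le D_S(\mu,\nu).
\end{equation}
\item[(II)] Let $\cM$ contain the empirical measures, and let $\psi_k:E\to[0,\infty)$, $k\in\N$, be continuous and integrable for all $\mu\in\cM$. Suppose that $T$ is continuous for the $(\psi_k)$-weak topology, which is generated by the weak topology and the maps $\mu\mapsto\int\psi_k\,d\mu$. Then the plug-in estimator $\widehat T_n=T(\hm_n)$ is robust on every \emph{w-set}, that is, on every set on which the two topologies agree; see \cite[Theorem 2.6]{KSZ17}.
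\end{itemize}
In view of (I), the best one can hope for is the following property.

\begin{definition}
An estimator $S\in\cS(T)$ is \emph{maximally robust} if $\fR(S)=\fC(T)$.
\end{definition}

The user of such an estimator need not know in which set $M$ the distribution of the data varies. The estimator is robust on $M$ as soon as any procedure, even one designed for $M$ alone, is consistent and robust there.

\begin{example}\label{ex:mean}
Let $T$ be the mean, defined on all laws on $\R$ with finite first moment. By (II) the sample mean is robust on the w-sets for $\psi(x)=|x|$. The set $M_{\rm sym}$ of all laws in $\cM$ that are symmetric about some point is a closed domain of weak continuity. The sample mean is not robust on it, as one sees by drawing $k$ observations from $(1-\frac1k)\delta_0+\frac1{2k}(\delta_{-k}+\delta_k)$. Our results yield an estimator in $\cS(T)$ which is robust on $M_{\rm sym}$ and wherever the sample mean is robust, and which equals the sample mean with probability tending to one under every law with finite variance. They also show that this estimator, like every other, can be improved again. On $E=[0,\infty)$, in contrast, the sample mean is maximally robust.\fin
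\end{example}

Section \ref{sec:main} contains the general results. Theorem \ref{thm:gauge} shows that w-sets describe the domains of robustness of every estimator in $\cS(T)$ exactly, once the gauge function may depend on several observations. Theorem \ref{thm:sets} characterizes the sets on which robustness can be achieved. Theorem \ref{thm:main}, the main result, characterizes the functionals that have a maximally robust estimator, and Theorem \ref{thm:eff} shows that robustness need not cost any asymptotic efficiency. Section \ref{sec:ex} collects first examples. In Section \ref{sec:app} we treat the two classes of functionals studied in \cite{KSZ17}, namely maximum likelihood functionals and risk functionals. The proofs are given in Sections \ref{sec:proofs} and \ref{sec:rest}.

Several ideas are borrowed. Topological criteria for consistent estimation go back to Le Cam and Schwartz \cite{LS}, and the use of an ordered list of closed hypotheses to Cover \cite{Cover} and Dembo and Peres \cite{DP}. Donoho \cite{Donoho} showed that lower semicontinuous functionals have consistent lower confidence bounds; the estimator \eqref{eq:trim} below is a bound of this kind. Encoding a topology in one sum of lower semicontinuous functions is a device from the theory of Kadec norms, cf.\ \cite{Raja}. The proof of Lemma \ref{lem:lsc} adapts the successive Bernstein approximation of Keane and O'Brien \cite{KO}, and our negative results iterate the contamination argument of Bahadur and Savage \cite{BS}. To our knowledge, the existence of maximally robust estimators has not been studied before.

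\section{Domains of robustness and existence of maximally robust estimators}\label{sec:main}

Let $E^*$ be the disjoint union of the spaces $E^n$, $n\in\N$. This is the Polish space of all finite samples. For $\mu\in\cM_1$ let
$$
 \mu^*:=\sum_{n=1}^\infty2^{-n}\mu^{\otimes n}
$$
be the law of a sample of geometrically distributed size. Note that $\mu_k\to\mu$ if and only if $\mu_k^*\to\mu^*$.

\begin{definition}
A \emph{gauge function} is a continuous function $\psi:E^*\to[0,\infty)$ such that $\Phi_\psi(\mu):=\int\psi\,d\mu^*$ is finite for all $\mu\in\cM$. The functional $T$ is \emph{$\psi$-weakly continuous} if $\mu_k\to\mu$ and $\Phi_\psi(\mu_k)\to\Phi_\psi(\mu)$ together imply $T(\mu_k)\to T(\mu)$. A set $M\subseteq\cM$ is a \emph{w-set for $\psi$} if for all $\mu\in M$ and $\eps>0$ there are $a>0$ and a neighborhood $U$ of $\mu$ such that
$$
 \int\psi\eins_{\{\psi\ge a\}}\,d\nu^*\le\eps\qquad\mbox{for all }\nu\in M\cap U.
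$$
\end{definition}

These are the notions of \cite{KSZ17}, applied on $E^*$ instead of $E$. By the equivalence (b)$\Leftrightarrow$(e) in Theorem 2.3 of that paper, $M$ is a w-set for $\psi$ if and only if $M\in\fC(\Phi_\psi)$. Passing to $E^*$ has the following effect.

\begin{lemma}\label{lem:lsc}
Each $\Phi_\psi$ is lower semicontinuous. Conversely, for every lower semicontinuous $\Phi:\cM\to[0,1]$ there is a gauge function $\psi$ with $\Phi_\psi=1+\Phi$.
\end{lemma}

\begin{theorem}\label{thm:gauge}
The following two assertions hold.
\begin{itemize}
\item[{\rm(i)}] For every $S\in\cS(T)$ there is a gauge function $\psi$ such that $T$ is $\psi$-weakly continuous and the domains of robustness of $S$ are exactly the w-sets for $\psi$.
\item[{\rm(ii)}] If $T$ is $\psi$-weakly continuous for a gauge function $\psi$, then some $S\in\cS(T)$ is robust on every w-set for $\psi$.
\end{itemize}
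\end{theorem}

Thus local uniform integrability of a gauge function is the only mechanism by which an estimator in $\cS(T)$ can be robust. Note that $T$ need not be defined at empirical measures. The next theorem is the converse of (I) for a single set, and it shows that estimators can be merged. By $\overline M$ we denote the closure of $M$ in $\cM$.

\begin{theorem}\label{thm:sets}
Suppose that $\cS(T)\ne\emptyset$.
\begin{itemize}
\item[{\rm(i)}] A set $M\subseteq\cM$ is a domain of robustness of some $S\in\cS(T)$ if and only if $T|_{\overline M}$ is continuous at every point of $M$.
\item[{\rm(ii)}] For any $S^1,S^2,\ldots\in\cS(T)$ there is $S\in\cS(T)$ with $\fR(S)\supseteq\bigcup_i\fR(S^i)$.
\end{itemize}
\end{theorem}

In general there are uncountably many domains of weak continuity, and they cannot all be merged. There is exactly one obstruction.

\begin{definition}\label{def:canc}
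A \emph{cancellation} of $T$ consists of measures $\mu,\nu_k,\nu_{k,j}\in\cM$ such that $\nu_k\to\mu$, $\nu_{k,j}\to\nu_k$ as $j\to\infty$ for each $k$, and
$$
 \inf_k\,\ds(T(\nu_k),T(\mu))>0,\qquad
 \lim_{k\to\infty}\limsup_{j\to\infty}\,\ds(T(\nu_{k,j}),T(\mu))=0.
$$
It is \emph{strong} if $\nu_{k,j}\to\nu_k$ in total variation for each $k$.
\end{definition}

In words, a small perturbation of $\mu$ makes $T$ jump, and a second, arbitrarily much smaller perturbation makes it jump back.

\begin{theorem}\label{thm:main}
For every $\cM\subseteq\cM_1$ and every $T:\cM\to\Sigma$ the following conditions are equivalent:
\begin{enumerate}
\item $T$ has a maximally robust estimator.
\item $\fC(T)=\fC(\Phi)$ for some lower semicontinuous $\Phi:\cM\to[0,1]$.
\item $T$ has no cancellation.
\item Every countable $M\in\fC(T)$ is a domain of robustness of some $S\in\cS(T)$.
\item There is $S\in\cS(T)$ such that no $S'\in\cS(T)$ satisfies $\fR(S')\supsetneq\fR(S)$.
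\end{enumerate}
If $T$ has a strong cancellation, then there is a countable $M\in\fC(T)$ on which no consistent estimator is robust, whether or not it is finite-sample robust.
\end{theorem}

So either one estimator attains the bound (I), or every estimator in $\cS(T)$ can be strictly improved. The existence of a consistent estimator is not assumed in (b) and (c); it is part of the conclusion.

Robust estimators can moreover be made to agree asymptotically with a given estimator wherever the latter attains a prescribed rate, however slow. In particular they inherit its limit distributions there.

\begin{theorem}\label{thm:eff}
Let $S\in\cS(T)$, let $R=(R_n)$ be a consistent estimator given by continuous maps $R_n:E^n\to\Sigma$, and let $r_n\downarrow0$. Then there is $S'\in\cS(T)$ with $\fR(S')\supseteq\fR(S)$ such that for every $\mu\in\cM$
$$
 \pr^\mu\big[\ds(R_n,T(\mu))\le r_n\big]\to1\quad\Longrightarrow\quad\pr^\mu[S_n'=R_n]\to1.
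$$
\end{theorem}

\begin{remark}\label{rem:derandom}
For all estimators constructed in the proofs, the conditional law given the data is a continuous function of the data. If $\Sigma=\R^d$, replace this law by the vector of the interquartile means of its marginals. The result is a continuous, nonrandomized estimator. It lies in every closed cube, possibly a single point, of conditional probability greater than $3/4$. By Lemma \ref{lem:seq} below it therefore retains all asserted properties.\fin
\end{remark}

\begin{remark}
In the setting of \cite{KSZ17}, finite-sample robustness in (a) is automatic. Let $\cM$ consist of all laws integrating the functions $\psi_k$ in (II), let $T$ be $(\psi_k)$-weakly continuous, and let $S$ be any estimator that is robust on all sets in $\fC(T)$. Given $\mu_j\to\mu$ in $\cM$, choose continuous $\chi_m:E\to[0,1]$ such that $\int\chi_m\,d\mu\to1$ and $\psi_1,\dots,\psi_m$ are bounded on $\{\chi_m>0\}$. If $m_j\to\infty$ slowly enough, the normalizations $\mu_j'$ of $\chi_{m_j}\mu_j$ converge $(\psi_k)$-weakly to $\mu$, and $\mu_j'-\mu_j\to0$ in total variation. Hence $\pr^{\mu_j}\circ S_n^{-1}\to\pr^\mu\circ S_n^{-1}$ for each $n$.

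For general $T$ the requirement cannot be dropped. The functional $\mu\mapsto\mu(\mathbb Q)$ on all laws on $\R$ has cancellations, although the relative frequency of $\mathbb Q$ is robust on each of its domains of weak continuity.\fin
\end{remark}

\section{Examples of functionals with and without cancellation}\label{sec:ex}

By condition (b) of Theorem \ref{thm:main}, every lower or upper semicontinuous functional with values in $[-\infty,\infty]$ has a maximally robust estimator. This covers cases in which the plug-in estimator is inconsistent.

\begin{example}
Let $E=E_1\times E_2$, $\cM=\cM_1$, and let $T(\mu)\in[0,\infty]$ be the mutual information, i.e.\ the relative entropy of $\mu$ with respect to the product of its marginals. Relative entropy is jointly lower semicontinuous. Hence one estimator of the mutual information is consistent for all laws and robust on every domain of weak continuity.\fin
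\end{example}

\begin{example}
Let $1\le p<\infty$, let $\cM$ be the set of laws on $\R^d$ with a density in $\Sigma=L^p(\R^d)$, and let $T(\mu)$ be this density. The map $\nu\mapsto\|T(\nu)-T(\mu)\|_p$ is lower semicontinuous, being a supremum of integrals $\int f\,d(\nu-\mu)$ over continuous functions $f$ with compact support. This rules out cancellations, so that a maximally robust density estimator exists.\fin
\end{example}

\begin{example}
On the set of all laws on $\R$, lower quantiles are lower semicontinuous and upper quantiles are upper semicontinuous. Both have maximally robust estimators. The midpoint $T$ of the median interval has none. Indeed, let $\mu=\frac12(\delta_{-1}+\delta_1)$ and $k,j\ge3$. Obtain $\nu_k$ by moving mass $1/k$ from $-1$ to $0$, and then $\nu_{k,j}$ by moving mass $1/j$ from $1$ to $0$. We have $T(\mu)=T(\nu_{k,j})=0$ and $T(\nu_k)=1/2$, which is a strong cancellation.\fin
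\end{example}

\section{Maximal robustness for likelihood and risk functionals}\label{sec:app}

In this section Theorem \ref{thm:main} is turned into explicit criteria. In each of the three theorems, the estimators in condition (a) may depend on the domain and need not be finite-sample robust.

\subsection{Maximum likelihood functionals}

\subsubsection{One-parameter models}

Let $\Theta=(a,b)$ be a possibly unbounded interval. Let $s_\theta(x)$ be jointly continuous on $\Theta\times E$ and strictly decreasing in $\theta$, with $s_{a+}(x)\ge0\ge s_{b-}(x)$ for all $x\in E$. We have in mind the score $\partial_\theta\log f_\theta(x)$ of a strictly concave log-likelihood. Let $\cM$ consist of the laws that integrate every $s_\theta$, and put $\lambda_\mu(\theta):=\int s_\theta\,d\mu$. This function is continuous and strictly decreasing, and $\lambda_\mu(a+)\ge0\ge\lambda_\mu(b-)$ by monotone convergence. The \emph{maximum likelihood functional} assigns to $\mu$ the unique $T(\mu)\in\Sigma:=[a,b]$ with
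\begin{equation}\label{eq:score}
 \lambda_\mu(\theta)\to0\quad\mbox{as }\theta\to T(\mu).
\end{equation}
For $\theta\in\Theta$ the sign of $T(\mu)-\theta$ is that of $\lambda_\mu(\theta)$. It follows that the maximum likelihood estimator $\widehat T_n=T(\hm_n)$ is consistent and continuous in the data.

\begin{theorem}\label{thm:mle}
The following conditions are equivalent:
\begin{enumerate}
\item On every $M\in\fC(T)$ some consistent estimator is robust.
\item There is at most one $\theta$ for which $s_\theta$ is unbounded both above and below.
\item The maximum likelihood estimator is maximally robust.
\end{enumerate}
\end{theorem}

\begin{example}
The Gumbel distributions ${\rm G}_\theta$ with densities $f_\theta(x)=\theta e^{-\theta x-e^{-\theta x}}$, $\theta>0$, have the score $s_\theta(x)=1/\theta-x(1-e^{-\theta x})\le1/\theta$. So the maximum likelihood estimator is maximally robust. It is robust on $M$ if and only if, whenever $\mu_k\to\mu$ in $M$ and $\theta<T(\mu)$, the function $s_\theta$ is uniformly integrable along $(\mu_k)$. Necessity is \eqref{eq:ui} below. Conversely, the condition gives $\liminf_kT(\mu_k)\ge T(\mu)$, and $T$ is upper semicontinuous because the scores are bounded above.

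In \cite[Section 4.1.3]{KSZ17} uniform integrability of $\log f_\theta$ is required for all rational $\theta$. This is strictly stronger, as the laws $(1-e^{-2k}){\rm G}_1+e^{-2k}\delta_{-k}$ and their limit ${\rm G}_1$ show.\fin
\end{example}

\subsubsection{Exponential families}

Consider an exponential family with a continuous sufficient statistic $t:E\to\R^d$. In the mean value parametrization its maximum likelihood functional is $T(\mu)=\int t\,d\mu$, which we regard as an $\R^d$-valued map on the set $\cM$ of all laws that integrate $\|t\|$.

\begin{theorem}\label{thm:exp}
The following conditions are equivalent:
\begin{enumerate}
\item On every $M\in\fC(T)$ some consistent estimator is robust.
\item The closed convex hull of $t(E)$ contains no straight line.
\item The estimator $\widehat T_n=\frac1n\sum_{i=1}^nt(X_i)$ is maximally robust.
\end{enumerate}
In this case its domains of robustness are exactly the w-sets from {\rm(II)} for $\psi_k=\|t\|$.
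\end{theorem}

Condition (b) holds for the exponential distributions, for the Gamma family with $t(x)=(x,\log x)$, and for the normal family with $t(x)=(x,x^2)$. For these families criterion (II) cannot be improved by any estimator. Condition (b) fails for the normal family with known variance. Together with Theorems \ref{thm:sets}, \ref{thm:main} and \ref{thm:eff}, this justifies Example \ref{ex:mean}. For multiparameter likelihoods outside exponential families, Theorem \ref{thm:main} still applies, but we do not give a criterion in terms of the score.

\subsection{Risk functionals}

Let $E=\R$, and let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, convex and unbounded with $\Psi(0)=0$. On an atomless probability space consider the Orlicz heart $H^\Psi$ of all $X$ with $\ex[\Psi(c|X|)]<\infty$ for every $c>0$. A \emph{law-invariant convex risk measure} is an increasing, convex and law-invariant map $\rho:H^\Psi\to\R$. This is the class of \cite[Section 4.2]{KSZ17}, except that we count losses as positive. Let $\cM$ be the set of laws of the elements of $H^\Psi$, and let $T(\pr\circ X^{-1}):=\rho(X)$.

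Fix integers $0\le\ell_n<n$ with $\ell_n/\sqrt n\to\infty$ and $\ell_n/n\to0$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample. We replace the $\ell_n$ largest losses by arbitrarily large gains and put
\begin{equation}\label{eq:trim}
 S_n^\rho:=\inf_{c>0}\,T\Big(\frac{\ell_n}n\,\delta_{-c}+\frac1n\sum_{i=1}^{n-\ell_n}\delta_{X_{(i)}}\Big),
\end{equation}
with the convention $S_n^\rho:=0$ if the infimum is $-\infty$.

\begin{theorem}\label{thm:risk}
For every law-invariant convex risk measure $\rho$ on $H^\Psi$ the following conditions are equivalent:
\begin{enumerate}
\item On every $M\in\fC(T)$ some consistent estimator is robust.
\item $T$ is lower semicontinuous.
\item Very rare gains do not reduce risk, in the sense that for all $X\in H^\Psi$
$$
 \lim_{p\downarrow0}\ \inf\big\{\rho(X-c\eins_A):\,c>0,\ \pr[A]\le p\big\}=\rho(X).
$$
\item The estimator $S^\rho$ is maximally robust.
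\end{enumerate}
\end{theorem}

\begin{example}
By Fatou's lemma, (b) holds for Average Value at Risk, ${\rm AV@R}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^\leftarrow(u)\,du$ with $\alpha\in(0,1)$. It also holds for the entropic risk measure $\log\ex[e^X]$ and for the shortfall risk measures $\inf\{m:\ex[\Psi((X-m)^+)]\le x_0\}$, $x_0>0$. On the other hand, (c) fails at $X=0$ if $\rho$ is positively homogeneous and $\rho(-\eins_A)<0$ whenever $\pr[A]>0$. This applies to the mean and to the coherent expectiles. A distortion risk measure with continuous concave distortion $g$ therefore has a maximally robust estimator if and only if $g(u)=1$ for some $u<1$.\fin
\end{example}

\begin{example}
The plug-in estimator cannot take the place of $S^\rho$. Let $\Psi(x)=e^x-1$ and
$$
 \rho(X)=\max\big\{{\rm AV@R}_{1/2}(X),\ \log\ex[e^X]-1\big\},
$$
so that (b) holds. For $\mu_k=(1-\frac1k)\delta_0+\frac1k\delta_{\log k}$ we have $T(\mu_k)\to0=T(\delta_0)$. Under $\pr^{\mu_k}$, however, $\widehat T_k$ converges in law to $(\log(1+N)-1)^+$, where $N$ is Poisson with mean one. Thus $S^\rho$ is robust on $\{\delta_0,\mu_1,\mu_2,\dots\}$, and the plug-in estimator is not.\fin
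\end{example}

Among the cash additive risk measures that have a maximally robust estimator, Average Value at Risk has the largest collection of domains.

\begin{corollary}\label{cor:avar}
Let $\rho$ satisfy the conditions of Theorem \ref{thm:risk} and $\rho(X+m)=\rho(X)+m$ for $m\in\R$. Then every domain of robustness of $S^\rho$ is a w-set from {\rm(II)} for $\psi_k(x)=x^+$. If $H^\Psi=L^1$, the converse holds as well.
\end{corollary}

\section{Proofs of results from Section \ref{sec:main}}\label{sec:proofs}

Replacing $\ds$ by $\ds\wedge1$ affects none of the assertions, so we assume $\ds\le1$. Embed $E$ into a compact metric space $K$, and regard $\cM_1$ as a subspace of the compact space $\cM_1(K)$. With $(f_i)$ dense in $C(K;[0,1])$, the weak topology is metrized by $\dw(\mu,\nu):=\sum_i2^{-i}|\int f_i\,d\mu-\int f_i\,d\nu|$. Since $\ex^\nu[\dw(\hm_n,\nu)]\le n^{-1/2}$, we have
\begin{equation}\label{eq:ugc}
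 \pr^\nu[\dw(\hm_n,\nu)\ge\eps_n]\le\eps_n\quad\mbox{for all }\nu\in\cM_1(K),\qquad\mbox{where }\eps_n:=n^{-1/4}.
\end{equation}
We also fix a countable base $\mathcal U$ of the topology of $\cM$.

\subsection{Proof of Lemma \ref{lem:lsc}}

The first assertion follows from the portmanteau theorem. For the second one, define continuous functions on $\cM_1(K)$ by $G_0:=0$ and
$$
 G_i(\mu):=1-2^{-i}+\inf_{\nu\in\cM}\big(\Phi(\nu)+i\,\dw(\mu,\nu)\big),\qquad i\in\N.
$$
Then $G_i-G_{i-1}\ge2^{-i}$, and $G_i\to1+\Phi$ on $\cM$ by lower semicontinuity.

Put $P_0:=0$ and $n_0:=0$. Suppose that $P_{i-1}$ is continuous and $P_{i-1}\le G_{i-1}$. The function $H_i:=G_i-2^{-i-1}-P_{i-1}$ is then nonnegative, bounded and uniformly continuous. By \eqref{eq:ugc} there is $n_i>n_{i-1}$ such that $|\ex^\mu[H_i(\hm_{n_i})]-H_i(\mu)|\le2^{-i-1}$ for all $\mu\in\cM_1(K)$. The function $P_i(\mu):=P_{i-1}(\mu)+\ex^\mu[H_i(\hm_{n_i})]$ is continuous and satisfies $G_i-2^{-i}\le P_i\le G_i$, so the induction continues.

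Let $\psi:=2^{n_i}H_i(\hm_{n_i})$ on $E^{n_i}$, $i\in\N$, and $\psi:=0$ on the rest of $E^*$. Then $\psi$ is continuous and $\Phi_\psi=\lim_iP_i=1+\Phi$ on $\cM$.\qed

\subsection{Construction of robust estimators}

\begin{lemma}\label{lem:seq}
An estimator $S\in\cS(T)$ is robust on $M$ if and only if $S_{n_k}\to T(\mu)$ in $\pr^{\mu_k}$-probability whenever $\mu_k\to\mu$ in $M$ and $n_k\to\infty$.
\end{lemma}

\begin{proof}
By consistency, the stated convergence is equivalent to $\pi(\pr^{\mu_k}\circ S_{n_k}^{-1},\pr^{\mu}\circ S_{n_k}^{-1})\to0$. Robustness means that the latter holds for all sequences $(n_k)$. For bounded sequences it holds by finite-sample robustness, and the general case follows by passing to subsequences.
\end{proof}

We say that a countable family $\mathcal C$ of closed subsets of $\cM$ \emph{resolves} $M\subseteq\cM$ if the following holds: for all $\mu\in M$ and $\eps>0$, some $C\in\mathcal C$ contains a neighborhood of $\mu$ in $M$ and satisfies $\operatorname{diam}T(C)\le\eps$. This property is preserved when $\mathcal C$ is enlarged. All existence results rest on the next lemma.

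\begin{lemma}\label{lem:constr}
If $\mathcal C=\{C_1,C_2,\dots\}$ resolves every singleton, then there is $S\in\cS(T)$ which is robust on every set resolved by $\mathcal C$.
\end{lemma}

\begin{proof}
Choose a finite set $Z_n$ such that the open $\eps_n$-balls around its points cover $\cM_1(K)$. Given the data, draw $\widehat z_n\in Z_n$ with probabilities proportional to $(\eps_n-\dw(\hm_n,z))^+$. These probabilities are continuous in the data. With $B_n(z):=\{\nu\in\cM:\dw(\nu,z)<2\eps_n\}$, inequality \eqref{eq:ugc} gives
\begin{equation}\label{eq:cover}
 \pr^\nu[\nu\in B_n(\widehat z_n)]\ge1-\eps_n\qquad\mbox{for all }\nu\in\cM.
\end{equation}
For $z\in Z_n$ let $J$ be the largest number in $\{0,\dots,n\}$ for which
\begin{equation}\label{eq:inter}
 \bigcap\big\{T(C_j):\ j\le J,\ C_j\cap B_n(z)\ne\emptyset\big\}
\end{equation}
is nonempty, the intersection of no sets being $\Sigma$. Choose a point $t_n(z)$ in this intersection and put $S_n:=t_n(\widehat z_n)$. As $Z_n$ is finite, $S_n$ is measurable and $S$ is finite-sample robust.

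We claim that for all $\mu\in\cM$ and $i\in\N$ there are $\delta>0$ and $N\in\N$ such that
\begin{equation}\label{eq:claim}
 n\ge N,\quad\dw(z,\mu)<\delta,\quad C_i\cap B_n(z)\ne\emptyset\quad\Longrightarrow\quad t_n(z)\in T(C_i).
\end{equation}
Indeed, choose $\delta$ such that those of the closed sets $C_1,\dots,C_i$ which do not contain $\mu$ have distance more than $2\delta$ from $\mu$. Choose $N\ge i$ with $2\eps_N<\delta$. Under the premises of \eqref{eq:claim}, every $C_j$ with $j\le i$ that meets $B_n(z)$ contains $\mu$. For $J=i$ the set \eqref{eq:inter} thus contains $T(\mu)$. Hence the maximal $J$ is at least $i$, and $T(C_i)$ is one of the sets being intersected. This proves the claim.

Now let $\mathcal C$ resolve $M$, and let $\mu_k\to\mu$ in $M$, $n_k\to\infty$ and $\eps>0$. Take $C_i$ with $\operatorname{diam}T(C_i)\le\eps$ which contains $\mu$ and all but finitely many $\mu_k$. By \eqref{eq:cover}, the premises of \eqref{eq:claim} hold for $n=n_k$ and $z=\widehat z_{n_k}$ with $\pr^{\mu_k}$-probability tending to one. So $S_{n_k}\to T(\mu)$ in $\pr^{\mu_k}$-probability. For singletons this gives consistency, and then Lemma \ref{lem:seq} gives robustness on $M$.
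\end{proof}

\subsection{Proof of Theorem \ref{thm:gauge}}

(i): By consistency, $(\pr^\mu\circ S_n^{-1})_n$ is a convergent sequence in the separable metric space of probability measures on $\Sigma$. The space of all convergent sequences is separable for the supremum metric, because eventually constant sequences with entries from a countable dense set are dense in it. Hence there is a sequence $(\sigma_j)$ in $\cM$ which is dense for the pseudometric $D_S$. Each function $D_S(\cdot,\sigma_j)$ is a supremum of continuous functions. So it is lower semicontinuous, and the same is true of
\begin{equation}\label{eq:phi}
 \Phi:=\sum_{j=1}^\infty2^{-j}D_S(\cdot,\sigma_j):\cM\to[0,1].
\end{equation}

Let $\mu_k\to\mu$. If $D_S(\mu_k,\mu)\to0$, then $\Phi(\mu_k)\to\Phi(\mu)$ by the triangle inequality. Conversely, suppose $\Phi(\mu_k)\to\Phi(\mu)$. The $j$-th term in \eqref{eq:phi} and the sum of the other terms are both lower semicontinuous. Therefore $D_S(\mu_k,\sigma_j)\to D_S(\mu,\sigma_j)$ for every $j$, and
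$$
 \limsup_kD_S(\mu_k,\mu)\le2\inf_jD_S(\mu,\sigma_j)=0.
$$
By \eqref{eq:hampel} we also get $T(\mu_k)\to T(\mu)$. We have shown that $\fR(S)=\fC(\Phi)$, and the gauge function provided by Lemma \ref{lem:lsc} has the required properties.

(ii): Let $\mathcal C_\psi$ be the family of the closed sets
$$
 C_{U,r}:=\overline U\cap\{\Phi_\psi\le r\},\qquad U\in\mathcal U,\ r\in\mathbb Q.
$$
Let $M$ be a w-set for $\psi$ and $\mu\in M$. Take $U_k\ni\mu$ with diameters tending to zero, and rationals $r_k>\Phi_\psi(\mu)$ converging to $\Phi_\psi(\mu)$. Since $\Phi_\psi|_M$ is continuous, each $C_{U_k,r_k}$ contains a neighborhood of $\mu$ in $M$. For any choice of $\nu_k\in C_{U_k,r_k}$ we have $\nu_k\to\mu$ and, by lower semicontinuity, $\Phi_\psi(\nu_k)\to\Phi_\psi(\mu)$. Hence $T(\nu_k)\to T(\mu)$, which shows that $\operatorname{diam}T(C_{U_k,r_k})\to0$. Thus $\mathcal C_\psi$ resolves all w-sets, in particular all singletons, and Lemma \ref{lem:constr} applies.\qed

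\medskip
The two parts of the proof show that for each $S\in\cS(T)$ there is a countable family of closed sets which resolves every member of $\fR(S)$. We denote it by $\mathcal C(S)$.

\subsection{Proof of Theorem \ref{thm:sets}}

(i): Let $S\in\cS(T)$ be robust on $M$, and let $\mu\in M$ and $\eps>0$. There is an open set $U\ni\mu$ with $D_S(\cdot,\mu)\le\eps$ on $U\cap M$. By lower semicontinuity this bound extends to $U\cap\overline M$, and \eqref{eq:hampel} shows that $T|_{\overline M}$ is continuous at $\mu$.

Conversely, if $T|_{\overline M}$ is continuous at every point of $M$, then the sets $\overline U\cap\overline M$, $U\in\mathcal U$, resolve $M$. Add them to $\mathcal C(S)$ for an arbitrary $S\in\cS(T)$ and apply Lemma \ref{lem:constr}.

(ii): Apply Lemma \ref{lem:constr} to $\bigcup_i\mathcal C(S^i)$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (a) implies (d) and (e). It also implies (b), with $\Phi$ as in \eqref{eq:phi}.

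(b)$\Rightarrow$(a): Let $\psi$ be given by Lemma \ref{lem:lsc}. Its w-sets are the members of $\fC(\Phi)=\fC(T)$. If $\mu_k\to\mu$ and $\Phi(\mu_k)\to\Phi(\mu)$, then $\{\mu,\mu_1,\mu_2,\dots\}$ belongs to $\fC(\Phi)$, and hence $T(\mu_k)\to T(\mu)$. So $T$ is $\psi$-weakly continuous, and (a) follows from Theorem \ref{thm:gauge}(ii) and (I).

(e)$\Rightarrow$(a): Let $S$ be as in (e), and suppose that it is not robust on some $M\in\fC(T)$. Then it is not robust on some $M_0\subseteq M$ consisting of a convergent sequence and its limit. This set is closed and belongs to $\fC(T)$. By the two parts of Theorem \ref{thm:sets} there is $S'\in\cS(T)$ with $\fR(S')\supseteq\fR(S)\cup\{M_0\}$, a contradiction.

(c)$\Rightarrow$(a): Let $\mathcal V$ be a countable base of $\Sigma$, and consider the closed sets
$$
 C_{U,V}:=\overline{U\cap T^{-1}(V)},\qquad U\in\mathcal U,\ V\in\mathcal V.
$$
Let $\mu\in M\in\fC(T)$, and take $U_k\ni\mu$ and $V_k\ni T(\mu)$ with diameters tending to zero. Each $C_{U_k,V_k}$ contains a neighborhood of $\mu$ in $M$. Suppose that $\operatorname{diam}T(C_{U_k,V_k})$ is bounded away from zero. Then there are $\nu_k\in C_{U_k,V_k}$ for which $T(\nu_k)$ stays away from $T(\mu)$. Each $\nu_k$ is the limit of a sequence $(\nu_{k,j})_j$ in $U_k\cap T^{-1}(V_k)$, and we have found a cancellation. So under (c) the sets $C_{U,V}$ resolve every $M\in\fC(T)$, and Lemma \ref{lem:constr} yields (a).

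(d)$\Rightarrow$(c), and the last assertion: Consider a cancellation, and let $\eps>0$ be the infimum in Definition \ref{def:canc}. After discarding finitely many $k$, and finitely many $j$ for each $k$, we may assume that
$$
 \dw(\nu_{k,j},\nu_k)\le1/k,\qquad\eps>\sup_j\,\ds(T(\nu_{k,j}),T(\mu))\longrightarrow0\quad(k\to\infty).
$$
Let $M$ consist of $\mu$ and all $\nu_{k,j}$. No $\nu_k$ lies in $M$. Any sequence of distinct points of $M$ has a subsequence along which the index $k$ is either constant or tends to infinity. In the first case the subsequence converges to a point outside $M$. In the second case it converges to $\mu$, and the values of $T$ converge to $T(\mu)$. Hence $M\in\fC(T)$.

Suppose that a consistent estimator $S$ is robust on $M$. If $S$ is finite-sample robust, or if the cancellation is strong, then $\pr^{\nu_{k,j}}\circ S_n^{-1}\to\pr^{\nu_k}\circ S_n^{-1}$ as $j\to\infty$, for all $k$ and $n$. With \eqref{eq:hampel} we obtain
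$$
 \eps\le D_S(\nu_k,\mu)\le\sup_jD_S(\nu_{k,j},\mu).
$$
The right-hand side tends to zero as $k\to\infty$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:eff}}

Consider the increasing sequence of sets
$$
 A_m:=\big\{\nu\in\cM:\ \pr^\nu[\ds(R_n,T(\nu))\le r_n]\ge2/3\mbox{ for all }n\ge m\big\}.
$$
We first show that $A_m$ is a closed member of $\fC(T)$. Let $\nu_k\in A_m$ converge to $\mu\in\cM$. Given $\eps>0$, choose $n\ge m$ with $r_n<\eps$ and $\pr^\mu[\ds(R_n,T(\mu))<\eps]>1/2$. For large $k$ this open event also has $\pr^{\nu_k}$-probability greater than $1/2$. It then meets $\{\ds(R_n,T(\nu_k))\le r_n\}$, so that $\ds(T(\nu_k),T(\mu))<2\eps$. Thus $T(\nu_k)\to T(\mu)$, and the portmanteau theorem now gives $\mu\in A_m$.

Add the sets $\overline U\cap A_m$, $U\in\mathcal U$, $m\in\N$, to $\mathcal C(S)$. The enlarged family resolves every $A_m$ and every member of $\fR(S)$. Let $\widehat z_n$, $B_n$ and $t_n$ be the corresponding objects from the proof of Lemma \ref{lem:constr}. For $z\in Z_n$ let $m_n(z)$ be the largest $m\le n$ such that
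\begin{equation}\label{eq:mn}
 \ds(t_n(z),T(\nu))\le1/m\qquad\mbox{for all }\nu\in A_m\cap B_n(z).
\end{equation}
Note that $m=1$ always qualifies. We claim that
\begin{equation}\label{eq:minf}
 m_n(z)\to\infty\qquad\mbox{as }n\to\infty\mbox{ and }z\to\mu\in\cM.
\end{equation}
Fix $m$. If $\mu\notin A_m$, then $A_m\cap B_n(z)$ is eventually empty. If $\mu\in A_m$, then $A_m\cap B_n(z)$ is eventually contained in a fixed set $C_i$ with $\operatorname{diam}T(C_i)\le1/m$, and \eqref{eq:claim} applies whenever $A_m\cap B_n(z)$ is nonempty. In both cases \eqref{eq:mn} holds eventually, which proves \eqref{eq:minf}.

Put $\eta_n:=r_n+1/m_n(\widehat z_n)$. With $W$ independent and uniformly distributed on $[1,2]$, define
$$
 S_n':=\begin{cases}R_n&\mbox{if }\ds(R_n,t_n(\widehat z_n))\le W\eta_n,\\ t_n(\widehat z_n)&\mbox{otherwise.}\end{cases}
$$
The conditional law of $S_n'$ is continuous in the data, so $S'$ is finite-sample robust. Moreover $\ds(S_n',t_n(\widehat z_n))\le2\eta_n$. If $\mu_k\to\mu$ and $n_k\to\infty$, then $\eta_{n_k}\to0$ in $\pr^{\mu_k}$-probability by \eqref{eq:cover} and \eqref{eq:minf}. Lemmas \ref{lem:seq} and \ref{lem:constr} thus show that $S'\in\cS(T)$ and $\fR(S')\supseteq\fR(S)$.

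Finally let $\pr^\mu[\ds(R_n,T(\mu))\le r_n]\to1$. Then $\mu\in A_{m_0}$ for some $m_0$. With $\pr^\mu$-probability tending to one we have $\mu\in B_n(\widehat z_n)$, $m_n(\widehat z_n)\ge m_0$ and $\ds(R_n,T(\mu))\le r_n$. On this event \eqref{eq:mn} with $\nu=\mu$ gives $\ds(R_n,t_n(\widehat z_n))\le\eta_n$, and so $S_n'=R_n$.\qed

\section{Remaining proofs}\label{sec:rest}

We repeatedly use the following consequence of \eqref{eq:ugc}: if $\mu_k\to\mu$ and $n_k\to\infty$, then $\hm_{n_k}\to\mu$ in $\pr^{\mu_k}$-probability.

\subsection{Proof of Theorem \ref{thm:mle}}

The implication (c)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(b): Suppose that $\theta_1<\theta_2$ and that $s_{\theta_1}$ and $s_{\theta_2}$ are both unbounded above and below. Choose a two-point law $\mu$ with $\lambda_\mu(\theta_1)=0$, and points with $s_{\theta_2}(x_k)\to\infty$ and $s_{\theta_1}(y_j)\to-\infty$. Since $\lambda_\mu(\theta_2)<0$, there are $p_k\to0$ such that $\nu_k:=(1-p_k)\mu+p_k\delta_{x_k}$ satisfies $\lambda_{\nu_k}(\theta_2)=0$ for large $k$. Since $\lambda_{\nu_k}(\theta_1)>0$, there are likewise $p_{k,j}\to0$ as $j\to\infty$ such that $\nu_{k,j}:=(1-p_{k,j})\nu_k+p_{k,j}\delta_{y_j}$ satisfies $\lambda_{\nu_{k,j}}(\theta_1)=0$ for large $j$. Then $T(\nu_k)=\theta_2$ and $T(\nu_{k,j})=T(\mu)=\theta_1$. This strong cancellation contradicts (a) by Theorem \ref{thm:main}.

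(b)$\Rightarrow$(c): Let $\mu_k\to\mu$, $T(\mu_k)\to T(\mu)$ and $n_k\to\infty$. By Lemma \ref{lem:seq} and symmetry it suffices to show that
\begin{equation}\label{eq:pos}
 \pr^{\mu_k}\Big[\int s_\theta\,d\hm_{n_k}>0\Big]\to1\qquad\mbox{for every }\theta\in\Theta\mbox{ with }\theta<T(\mu).
\end{equation}
If $s_\theta$ is bounded below, then for large $L$ the bounded continuous function $s_\theta\wedge L$ has positive $\mu$-integral, and \eqref{eq:pos} follows.

Now let $s_\theta$ be unbounded below. Then $s_{\theta'}$ is bounded above for every $\theta'>\theta$, since otherwise $\theta$ and $\theta'$ would violate (b). For $\theta<\theta_1<\theta_2<T(\mu)$ and $L>0$ we have
$$
 (-s_{\theta_1}-L)^+\le(-s_{\theta_2}-L)^+=s_{\theta_2}\vee(-L)-s_{\theta_2}.
$$
The function $s_{\theta_2}\vee(-L)$ is bounded and continuous, and $\lambda_{\mu_k}(\theta_2)>0$ for large $k$ because $T(\mu_k)\to T(\mu)$. Hence
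$$
 \limsup_k\int(-s_{\theta_1}-L)^+\,d\mu_k\le\int s_{\theta_2}\vee(-L)\,d\mu .
$$
Let first $L\to\infty$ and then $\theta_2\uparrow T(\mu)$. By \eqref{eq:score} we obtain
\begin{equation}\label{eq:ui}
 \lim_{L\to\infty}\limsup_k\int(-s_{\theta_1}-L)^+\,d\mu_k=0.
\end{equation}
Finally, $s_\theta\ge s_{\theta_1}\vee(-L)-(-s_{\theta_1}-L)^+$. The $\hm_{n_k}$-integral of the first term converges in probability to a number which is at least $\lambda_\mu(\theta_1)>0$. That of the second term is controlled by \eqref{eq:ui} and Markov's inequality. This proves \eqref{eq:pos}.\qed

\subsection{Proof of Theorem \ref{thm:exp}}

Let $Q$ be the closed convex hull of $t(E)$. Again (c)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(b): If $Q$ contains a line $y+\R u$ with $u\ne0$, there are finitely supported laws $\sigma_k^\pm$ with $\|T(\sigma_k^\pm)-(y\pm ku)\|\le1$. For any $\mu\in\cM$ put
$$
 \nu_k:=(1-\tfrac1k)\mu+\tfrac1k\sigma_k^+,\qquad\nu_{k,j}:=(1-\tfrac1j)\nu_k+\tfrac1j\sigma_j^-.
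$$
Then $T(\nu_k)\to T(\mu)+u$, and $T(\nu_{k,j})\to T(\nu_k)-u$ as $j\to\infty$. For large $k$ this is a strong cancellation, so (a) fails.

(b)$\Rightarrow$(c): The recession cone of $Q$ is closed and contains no line. Hence there is $v\in\R^d$ with $\langle v,u\rangle\ge2$ for all unit vectors $u$ in this cone. It follows that $\|y\|\le\langle v,y\rangle+c$ on $Q$ for some constant $c$; otherwise a limit of directions $y/\|y\|$ would be such a unit vector with $\langle v,u\rangle\le1$.

If $\mu_k\to\mu$ and $T(\mu_k)\to T(\mu)$, then the integrals of the nonnegative continuous function $\langle v,t\rangle+c$ converge. By \cite[Theorem 2.3]{KSZ17} this function, and hence $\|t\|$, is uniformly integrable along $(\mu_k)$. So every $M\in\fC(T)$ is a w-set for $\|t\|$. Now (I) and (II) give (c) and the last assertion.\qed

\subsection{Proofs of Theorem \ref{thm:risk} and Corollary \ref{cor:avar}}

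We use two standard facts, cf.\ \cite[Section 6.3]{KSZ17}. The Orlicz heart is a Banach lattice under the Luxemburg norm, and truncations of $X\in H^\Psi$ converge to $X$ in this norm. A finite, monotone and convex functional on a Banach lattice is norm continuous \cite[Proposition 3.1]{RS}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:risk}.} The implications (d)$\Rightarrow$(a) and (b)$\Rightarrow$(c) are immediate.

(c)$\Rightarrow$(b): Let $\mu_k\to\mu$, and realize these laws by variables $Y_k\to Y$ a.s. For $\eps>0$ put $V_k:=(Y-\eps-Y_k)^+$ and $A_k:=\{V_k>0\}$, so that $\pr[A_k]\to0$. Then
$$
 \rho(Y_k)\ge\rho(Y-\eps-V_k)=\lim_{c\to\infty}\rho\big(Y-\eps-(V_k\wedge c)\big)\ge\inf_{c>0}\rho(Y-\eps-c\eins_{A_k}).
$$
By (c) we get $\liminf_k\rho(Y_k)\ge\rho(Y-\eps)$, and we let $\eps\downarrow0$.

(a)$\Rightarrow$(b): Suppose that $\nu_k\to\mu$ and $T(\nu_k)\le T(\mu)-\eps$ for some $\eps>0$. Then $\rho$ is not constant. By continuity and monotonicity it is not constant on the constants either, and by convexity $\rho(c)\to\infty$ as $c\to\infty$. Let $Y_k$ have law $\nu_k$, and split the probability space into events $A_1,\dots,A_j$ of probability $1/j$. Convexity gives
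$$
 \rho\Big(\frac c{2j}\Big)\le\frac12\,\rho(-Y_k)+\frac1{2j}\sum_{i=1}^j\rho(Y_k+c\eins_{A_i}).
$$
Hence for some $i$ the continuous function $c\mapsto\rho(Y_k+c\eins_{A_i})$ is unbounded above on $[0,\infty)$. It therefore takes the value $T(\mu)$. The corresponding law $\nu_{k,j}$ has total variation distance at most $1/j$ from $\nu_k$. This is a strong cancellation, and (a) fails.

(b)$\Rightarrow$(d): Regarded as a function of the $n-\ell_n$ retained values, the infimum in \eqref{eq:trim} is a decreasing limit of finite convex functions on $\R^{n-\ell_n}$. So it is either identically $-\infty$, or finite and continuous. By lower semicontinuity at $\delta_0$ the second case occurs for all large $n$. In both cases $S_n^\rho$ is continuous in the data.

Let $\mu_k\to\mu$ and $n_k\to\infty$. All measures in \eqref{eq:trim} are within total variation distance $\ell_n/n$ of $\hm_n$. Lower semicontinuity at $\mu$ thus yields
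\begin{equation}\label{eq:low}
 \pr^{\mu_k}\big[S^\rho_{n_k}\ge T(\mu)-\eps\big]\to1\qquad\mbox{for every }\eps>0.
\end{equation}

Next let $Y$ have law $\nu\in\cM$ and distribution function $F$, and let $\widehat F_n$ be the empirical distribution function. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, we have $\widehat F_n+\ell_n/n\ge F$ on $\R$ with $\pr^\nu$-probability at least $1-2e^{-2\ell_n^2/n}$. On $[-c,\infty)$ the measure in \eqref{eq:trim} has the distribution function $(\widehat F_n+\ell_n/n)\wedge1$. On the above event it is therefore stochastically smaller than the law of $Y\vee(-c)$. As $\rho(Y\vee(-c))\to T(\nu)$ for $c\to\infty$, we obtain for all large $n$
\begin{equation}\label{eq:up}
 \inf_{\nu\in\cM}\pr^\nu\big[S_n^\rho\le T(\nu)\big]\ge1-2e^{-2\ell_n^2/n}.
\end{equation}
If $T(\mu_k)\to T(\mu)$, then \eqref{eq:low} and \eqref{eq:up} show that $S^\rho_{n_k}\to T(\mu)$ in $\pr^{\mu_k}$-probability. Constant sequences give consistency, and Lemma \ref{lem:seq} gives (d).\qed

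\medskip
\noindent{\bf Proof of Corollary \ref{cor:avar}.} We first note that
\begin{equation}\label{eq:cx}
 \rho(Y)\ge\rho(Y\wedge a)+\ex[(Y-a)^+]\qquad\mbox{for all }Y\in H^\Psi,\ a\in\R.
\end{equation}
Indeed, let $Y$ take the values $y_1,\dots,y_m$ on $m$ equally likely events. The vector with entries $y_i\wedge a+\ex[(Y-a)^+]$ is majorized by $(y_i)$, and so it is a convex combination of permutations of $(y_i)$. Convexity, law-invariance and cash additivity give \eqref{eq:cx}. The general case follows by norm approximation.

Let $\mu_k\to\mu$ be realized by $Y_k\to Y$ a.s. If $(Y_k^+)$ is not uniformly integrable, then along a subsequence $\ex[(Y_k-a_k)^+]\ge\eps>0$ for some $a_k\to\infty$. Since $Y_k\wedge a_k\to Y$ a.s., lower semicontinuity and \eqref{eq:cx} give $\limsup_k\rho(Y_k)\ge\rho(Y)+\eps$.

Conversely, let $(Y_k^+)$ be uniformly integrable and $H^\Psi=L^1$. Then $Y_k\vee Y\to Y$ in $L^1$, so that $\limsup_k\rho(Y_k)\le\rho(Y)$. Lower semicontinuity gives $\rho(Y_k)\to\rho(Y)$. Both assertions now follow from $\fR(S^\rho)=\fC(T)$ and the equivalence (a)$\Leftrightarrow$(d) in \cite[Theorem 2.3]{KSZ17}.\qed

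\end{document}
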